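# Hiding Non-Affine Costs with Exact Convex Masks: The Role of One Auxiliary Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The protocol of Gupta and Chopra replaces the agents' costs by convex effective costs whose sum has the same minimizer. When the effective costs are revealed, only the affine parts of the original costs stay private. We ask whether this limitation is forced, for protocols that are exact on every outcome of their randomness.

On the original decision space it is forced. We classify all agent-wise maps of differentiable, strongly convex costs that preserve convexity and the minimizer, except for two agents in dimension one. Each such map adds a zero-sum mask of bounded curvature and applies a common scaling. As a result, every non-affine redistribution of the costs has infinite privacy loss in KL-divergence. In dimension at least two, a finite loss for all redistributions requires cost-dependent communication over half the diameter of the network.

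One auxiliary scalar variable removes the obstruction. For $C^3$ costs on a compact convex set, with a known modulus of strong convexity, we give an exact protocol with convex effective costs and no cost-dependent messages in its masking phase. It protects the entire costs, in a Sobolev distance, with the constant previously obtained for the affine parts. Its effective costs are nonsmooth and badly scaled.

*Index Terms*—privacy; distributed optimization; convexity

## I. Introduction

In peer-to-peer distributed optimization, $n$ agents minimize the sum of their private costs $h_i$. Gupta and Chopra [1] protect these costs in two phases. The agents first add correlated Gaussian linear functions that sum to zero. They then run any optimization algorithm on the resulting *effective costs*. This design has three useful properties: the minimizer is unchanged, convex costs stay convex, and no message of the first phase depends on the costs. Its guarantee, however, covers only the affine parts. In least squares, for example, each agent's Gram matrix is left exposed.

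In this paper we ask whether any protocol with these three properties can hide more than the affine parts.

The existing extensions give up one of the properties. Gade and Vaidya [2] add general zero-sum random functions. Gupta, Gade, Chopra and Vaidya [3] extend the bound of [1] to the polynomial coefficients of univariate costs, and Zhou and Pu [4] use zero-sum functional perturbations with a differential privacy analysis. Such masks can make the effective costs non-convex, so the second phase needs an algorithm for convex sums of non-convex functions [5], [6]. Nozari, Tallapragada and Cortés [7] perturb the entire cost and then restore convexity by a projection, but their minimizer is only approximate.

Transformation methods disguise a problem by scaling, by monotone maps of the objective, or by a change of variables; see Weeraddana et al. [8]. They preserve the solution without preserving the objective. A negative answer to our question must therefore cover arbitrary maps of the costs, and not only additive masks. We know of no earlier classification of such maps.

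Our proofs borrow three ideas. The exchange inequality in Lemma 3 is of the kind used in mechanism design to prove Roberts' theorem [9], [10]. Lemma 7 uses a cutting-plane method with rounded messages, as in Tsitsiklis and Luo [11]. Lemma 8 is the Gaussian computation of [1], applied to a series expansion as in [4], [7].

### A. Summary of Our Contribution

Let $m$ be the dimension of the decision variable. The first two results assume $m\ge2$ or $n\ge3$. They hold for classes of strongly convex $C^1$ costs that are closed under adding linear functions and contain all sufficiently curved quadratics.

1. **Classification (Theorem 1).** Agent-wise maps that preserve convexity and the minimizer have the form $h_i\mapsto c\,(h_i+g_i)$, up to constants. The $g_i$ sum to zero and have bounded curvature. They are affine if the costs have no common modulus of strong convexity. No regularity of the maps is assumed.

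2. **Impossibility (Theorem 2).** For every protocol with the three properties, two inputs with the same aggregate give views at infinite KL-divergence unless they differ by affine functions only. If $m\ge 2$, this persists after $R$ rounds of arbitrary communication, for exchanges between agents at distance more than $2R$.

3. **One more variable suffices (Theorem 3).** Suppose the domain is compact, and the costs are $C^3$ with a known modulus of strong convexity. If the effective costs may depend on one extra scalar, then all three properties can be kept while the bound of [1] extends to the entire costs.

The main tool for the third result is Lemma 6. It shows that minimizing a sum of convex functions over one real variable can carry out an adaptive conversation between the agents.

## II. Notation and Preliminaries

The network is a connected simple graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with distance $d(i,j)$ and neighbor sets $\mathcal N_i$. A passive adversary corrupts a set $\mathcal C$. The honest agents form $\mathcal H=\mathcal V\setminus\mathcal C$, and we assume $|\mathcal H|\ge2$. The Laplacian of the subgraph induced by $\mathcal H$ is $\mathcal L_{\mathcal H}$, and its least non-zero eigenvalue is $\underline\mu(\mathcal L_{\mathcal H})$.

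The feasible set $X\subseteq\mathbb R^m$ is closed and convex, with non-empty interior $\Omega$. Functions that agree on $X$ are identified. We write $f\simeq g$ if $f-g$ is constant on $X$.

We use two classical facts. The first is a form of Pexider's equation.

**Lemma 1.** *Let $\varphi_1,\varphi_2,\varphi_3$ be continuous, with $\varphi_1(s)+\varphi_2(t)=\varphi_3(s+t)$ on an open convex subset of $\mathbb R^2$. Then, on the intervals involved, all three are affine with a common slope.*

*Proof.* Locally and for small $\delta$, we have $\varphi_1(s+\delta)-\varphi_1(s)=\varphi_2(t+\delta)-\varphi_2(t)$. So this increment depends on neither $s$ nor $t$. By continuity, $\varphi_1$ and $\varphi_2$ are locally affine with equal slopes, and then so is $\varphi_3$. A locally affine function on an interval is affine. ∎

**Lemma 2** (Grünbaum [12]). *A hyperplane through the centroid of a convex body leaves at least the fraction $1/e$ of its volume on each side.*

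### A. Problem Formulation

For $\gamma\ge0$, a class $\mathcal F$ of $C^1$ functions is *$\gamma$-admissible* if:

- each $h\in\mathcal F$ is strongly convex on $X$, and $h-\frac\gamma2\|x\|^2$ is convex on $X$;
- $\mathcal F$ contains every quadratic with Hessian $\succ\gamma I$;
- $\mathcal F$ is closed under adding linear functions.

These quadratics alone form such a class. For $\gamma>0$, so does the class $\mathcal F_\gamma$ of all $C^3$ functions with $\nabla^2h\succeq\gamma I$ on $X$. An *input* is a tuple $\mathbf h=(h_1,\dots,h_n)\in\mathcal F^n$, and $x^*$ denotes the minimizer of $\sum_ih_i$ on $X$.

**Definition 1.** An *$R$-local masking protocol* gives each agent $i$ a continuous convex effective cost $\widetilde h_i$. This cost is determined by $\{h_j:d(i,j)\le R\}$ and by a random element $\omega$ whose law does not depend on the input. For every input and every $\omega$, we require the following.

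- *Without an auxiliary variable:* $\widetilde h_i$ is defined on $X$, and $x^*$ is the unique minimizer of $\sum_i\widetilde h_i$.
- *With one auxiliary variable:* $\widetilde h_i$ is defined on $X\times\mathbb R$, the sum $\sum_i\widetilde h_i$ attains its minimum, and every minimizer has the form $(x^*,y)$.

This covers any first phase with $R$ rounds of cost-dependent messages and any amount of cost-independent communication. The protocol of [1] is $0$-local, without an auxiliary variable.

As in [1], the second phase is assumed to reveal all effective costs. Thus $\mathsf{View}_{\mathcal C}(\mathbf h)$ consists of $\widetilde h_1,\dots,\widetilde h_n$, together with the costs, random choices and messages of the corrupted agents. Values of the effective costs are assumed measurable in $\omega$.

**Definition 2.** Let $\mathcal W$ be a normed space of functions on $X$. A protocol is *$(\mathcal C,\epsilon,\mathcal W)$-private* if
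$$D_{KL}\big(\mathsf{View}_{\mathcal C}(\mathbf h)\,\|\,\mathsf{View}_{\mathcal C}(\mathbf h')\big)\le\epsilon\sum_i\|h_i-h_i'\|_{\mathcal W}^2$$
whenever $\mathbf h$ and $\mathbf h'$ agree on $\mathcal C$, have the same sum, and satisfy $h_i-h_i'\in\mathcal W$ for all $i$.

The affine privacy of [1] is the case where $\mathcal W$ consists of the linear functions. Primes never denote derivatives in this paper.

## III. Masking Without an Auxiliary Variable

We first study deterministic maps. Fix a $\gamma$-admissible class $\mathcal F$, an integer $k\ge2$, and a convex $C^1$ function $h_0$. Later, $h_0$ will collect the costs that are held fixed. Let $\mathsf T_1,\dots,\mathsf T_k$ be arbitrary maps from $\mathcal F$ to the continuous convex functions on $X$, such that
$$\operatorname*{arg\,min}_X\sum_{i=1}^k\mathsf T_ih_i=\operatorname*{arg\,min}_X\Big(h_0+\sum_{i=1}^kh_i\Big)\quad\text{for all }h_1,\dots,h_k\in\mathcal F.\tag{1}$$

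**Lemma 3.** *Let $h,h'\in\mathcal F$, and put $u=h'-h$ and $\widetilde u=\mathsf T_ih'-\mathsf T_ih$. If $a,b\in X$ and $\nabla u(x)^\top(b-a)>0$ for all $x\in[a,b]$, then $\widetilde u(b)>\widetilde u(a)$.*

*Proof.* Let $e$ be the unit vector along $b-a$. Take $x$ and $x^+=x+se$ on the segment, with $s>0$, and put
$$r=\frac{\nabla(h_0+h')(x)-\nabla(h_0+h)(x^+)}{k-1},\qquad v=r-(\gamma+1)se.$$
As $s\to0$, $v^\top e$ tends to $\nabla u(x)^\top e/(k-1)$, uniformly on the segment. Hence $v^\top e>0$ for all $s$ below a threshold independent of $x$. For such $s$, the matrix
$$Q=(\gamma+1)I+\frac{vv^\top}{s\,v^\top e}$$
satisfies $Q\succ\gamma I$ and $Q(x^+-x)=r$.

Give every index other than $i$ a quadratic with Hessian $Q$ and with gradient $-\nabla(h_0+h')(x)/(k-1)$ at $x$. The right side of (1) is then $\{x\}$ when $h_i=h'$, and $\{x^+\}$ when $h_i=h$. If $E$ is the sum of the other effective costs, (1) gives
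$$(\mathsf T_ih'+E)(x)<(\mathsf T_ih'+E)(x^+),\qquad(\mathsf T_ih+E)(x^+)<(\mathsf T_ih+E)(x).$$
Adding these inequalities gives $\widetilde u(x)<\widetilde u(x^+)$. To finish, divide $[a,b]$ into short steps. ∎

**Lemma 4.** *If $m\ge2$, then for each $i$ there are $c_i>0$ and a continuous function $g_i$ such that $\mathsf T_ih\simeq c_i(h+g_i)$ for all $h\in\mathcal F$.*

*Proof.* Drop the index $i$. Fix $h^0\in\mathcal F$, and put $h^p=h^0+p^\top x$ for $p\in\mathbb R^m$.

Let $p\ne p'$. By Lemma 3, $\mathsf Th^{p'}-\mathsf Th^p$ is larger at $b$ than at $a$ whenever $(p'-p)^\top(b-a)>0$. Since it is continuous, on $\Omega$ it is a continuous, strictly increasing function of $(p'-p)^\top x$ alone. For linearly independent $p$ and $p'$, apply Lemma 1 to the identity
$$(\mathsf Th^p-\mathsf Th^0)+(\mathsf Th^{p'}-\mathsf Th^p)=\mathsf Th^{p'}-\mathsf Th^0,$$
with $s=p^\top x$ and $t=(p'-p)^\top x$. We obtain $\mathsf Th^p-\mathsf Th^0\simeq c(p)\,p^\top x$, with $c(p)=c(p')>0$. As $m\ge2$, the value $c(p)=c$ is the same for all $p\neq0$.

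Now let $h\in\mathcal F$, $u=h-h^0$ and $\widetilde u=\mathsf Th-\mathsf Th^0$. Take $x\in\Omega$, a unit vector $e$, and $\lambda<\nabla u(x)^\top e$. Lemma 3, applied to the pair $h^{\lambda e},h$, gives
$$\widetilde u(x+se)-\widetilde u(x)>c\lambda s\quad\text{for small }s>0.$$
If $\lambda>\nabla u(x)^\top e$, the reversed segment gives the opposite inequality. So all one-sided directional derivatives of the continuous function $\widetilde u-cu$ vanish on $\Omega$, and $\widetilde u\simeq cu$. Take $g=c^{-1}\mathsf Th^0-h^0$. ∎

**Lemma 5.** *The conclusion of Lemma 4 also holds if $m=1$ and $k\ge3$.*

*Proof.* Fix $x\in\Omega$, and let $D_i(h)$ be the right derivative of $\mathsf T_ih$ at $x$. A convex function with a unique minimizer has a non-negative right derivative at $x$ exactly when that minimizer is at most $x$. So (1) gives
$$\nabla h_0(x)+\sum_i\nabla h_i(x)\ge0\iff\sum_iD_i(h_i)\ge0.\tag{2}$$
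The gradients $\nabla h_i(x)$ can be prescribed freely. Hence (2) implies that $D_i(h)<D_i(h')$ whenever $\nabla h(x)<\nabla h'(x)$.

For each $p\in\mathbb R$, choose a cost with gradient $p$ at $x$, and let $\psi_i(p)$ be its value under $D_i$. Each $\psi_i$ is strictly increasing. We claim that it is continuous, and by symmetry it suffices to treat $\psi_1$.

Given $p_1$, let $p_2$ be a continuity point of $\psi_2$. Since $k\ge3$, we can choose $p_3,\dots,p_k$ with $\sum_ip_i=-\nabla h_0(x)$. Apply (2) with $(p_1,p_2)$ replaced by $(p_1-\delta,p_2+\delta)$, and then by $(p_1+\delta,p_2-2\delta)$. Letting $\delta\downarrow0$ gives
$$\psi_1(p_1-)\ \ge\ -\sum_{i\ge2}\psi_i(p_i)\ \ge\ \psi_1(p_1+),$$
which proves the claim.

Monotonicity and continuity now give $D_i(h)=\psi_i(\nabla h(x))$ for every $h$. With (2), they also give $\sum_i\psi_i(p_i)=0$ whenever $\sum_ip_i=-\nabla h_0(x)$. By Lemma 1, $\psi_i(p)=c(x)p+b_i(x)$ with $c(x)>0$, where we now display the dependence on $x$.

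Since $\mathsf T_i(h+px)$ is convex, $c(x)(\nabla h(x)+p)+b_i(x)$ is non-decreasing in $x$ for every $p$. Letting $p\to\pm\infty$ shows that $c(x)$ is a constant $c$. The continuous function $\mathsf T_ih-ch$ therefore has right derivative $b_i$ for every $h$. Up to a constant, it does not depend on $h$. ∎

**Theorem 1.** *Let $\mathcal F$ be $\gamma$-admissible, let $k\ge2$, and suppose $(m,k)\ne(1,2)$. Maps $\mathsf T_1,\dots,\mathsf T_k$ from $\mathcal F$ to the continuous convex functions on $X$ satisfy (1) if and only if*
$$\mathsf T_ih\simeq c\,(h+g_i)\quad\text{for all }i\text{ and all }h\in\mathcal F,$$
*where $c>0$, $\sum_ig_i\simeq h_0$, and each $g_i+\frac\gamma2\|x\|^2$ is continuous and convex. In particular, if $\gamma=0$ and $h_0=0$, then every $g_i$ is affine.*

*Proof.* Sufficiency is immediate. For necessity, take $c_i$ and $g_i$ from Lemma 4 or Lemma 5. The function $g_i+\frac\nu2\|x\|^2$ is convex for every $\nu>\gamma$, and hence also for $\nu=\gamma$. So $g=\sum_ic_ig_i$ is locally Lipschitz on $\Omega$.

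Let $g$ be differentiable at $x\in\Omega$, and let $p_1,\dots,p_k$ be any vectors with sum $-\nabla h_0(x)$. Applying (1) to quadratics with gradients $p_i$ at $x$ gives
$$\sum_ic_ip_i+\nabla g(x)=0.$$
Varying the $p_i$ shows that all $c_i$ equal one number $c$. It follows that $\nabla g=c\nabla h_0$ almost everywhere, so $\sum_ig_i\simeq h_0$. The last assertion holds because convex functions with a constant sum are affine. ∎

The excluded case is a true exception. If $m=1$, $k=2$ and $h_0=0$, each agent may use an antiderivative of $(\nabla h_i)^3$.

For $m\ge2$, a secret change of variables adds only affine maps to this list. Suppose the effective costs are convex on another convex set, and their minimizer is decoded by a homeomorphism $\Phi$ onto $X$. Lemmas 3 and 4 did not use convexity of the effective costs, so they apply to $(\mathsf T_ih)\circ\Phi^{-1}$. Hence $\mathsf T_ih+c_ip^\top\Phi$ is convex for all $p\in\mathbb R^m$, which forces $\Phi$ to be affine.

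### A. Privacy Analysis

**Theorem 2.** *Consider an $R$-local masking protocol without an auxiliary variable, on a $\gamma$-admissible class. Let $S$ be a set of agents at pairwise distances greater than $2R$, with $|S|\ge2$, and with $|S|\ge3$ if $m=1$. Suppose that $\mathbf h$ and $\mathbf h'$ agree outside $S$ and have the same sum, and that some $h_i-h_i'$ is not affine on $X$. Then, for every $\mathcal C$,*
$$D_{KL}\big(\mathsf{View}_{\mathcal C}(\mathbf h)\,\|\,\mathsf{View}_{\mathcal C}(\mathbf h')\big)=\infty.$$
*If $R=0$, $S=\mathcal V$ and $\gamma=0$, the two views are mutually singular.*

*Proof.* The balls of radius $R$ around the members of $S$ are disjoint. Extend them to a partition $\{A_j\}_{j\in S}$ of $\mathcal V$. Fix the costs outside $S$, and call their sum $h_0$. For each $\omega$, the function $\sum_{v\in A_j}\widetilde h_v$ then depends on $h_j$ alone, and these maps satisfy (1). Theorem 1 gives
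$$\sum_{v\in A_j}\widetilde h_v\simeq c^\omega(h_j+g_j^\omega),$$
with the same $c^\omega$ and $g_j^\omega$ for both inputs.

For $a,b\in X$, write $\Delta f=f(a)+f(b)-2f(\frac{a+b}2)$. Since $h_i-h_i'$ is continuous and not affine, we can choose $a\neq b$ with $\Delta h_i\ne\Delta h_i'$. Let $H$ be the common sum of the two inputs, so that $\Delta H>0$. Consider the following statistic of the view:
$$Z=\Delta H\cdot\frac{\sum_{v\in A_i}\Delta\widetilde h_v}{\sum_{v\in\mathcal V}\Delta\widetilde h_v}.$$
The denominator equals $c^\omega\Delta H$. So $Z=\Delta h_i+\zeta$ under $\mathbf h$, and $Z=\Delta h_i'+\zeta$ under $\mathbf h'$, where $\zeta=\Delta g_i^\omega$.

Put $\kappa=\|a-b\|^2/4$. By Theorem 1, $\Delta g_j^\omega\ge-\gamma\kappa$ for all $j\in S$, and these numbers sum to $\Delta h_0$. Hence
$$-\gamma\kappa\le\zeta\le\Delta h_0+(|S|-1)\gamma\kappa.\tag{3}$$
The two laws of $Z$ are thus distinct translates of a compactly supported law. Neither support contains the other, so their divergence is infinite. By data processing, so is the divergence of the views. If $\gamma=0$ and $S=\mathcal V$, then (3) gives $\zeta=0$, and $Z$ distinguishes the inputs with certainty. ∎

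**Corollary 1.** *Let $X$ be compact, let $\gamma>0$, and let $\mathcal W$ contain a non-affine $C^3$ function $w$. Suppose an $R$-local protocol on $\mathcal F_\gamma$, without an auxiliary variable, is $(\mathcal C,\epsilon,\mathcal W)$-private for some $\epsilon<\infty$. If $m\ge2$, then $R\ge\frac12\max_{i,j\in\mathcal H}d(i,j)$. If $m=1$ and $n\ge3$, then $R\ge1$.*

*Proof.* Give every agent the cost $\nu\|x\|^2$, with $\nu$ large. Form a second input by adding $w$ at an honest agent $i$ and $-w$ at another honest agent $j$. If $m\ge2$ and $d(i,j)>2R$, Theorem 2 with $S=\{i,j\}$ contradicts privacy. If $m=1$ and $R=0$, use $S=\mathcal V$. ∎

## IV. Private Distributed Optimization With One Auxiliary Variable

From now on $X$ is compact, and the costs lie in $\mathcal F_\gamma$ with $\gamma>0$ known. By rescaling and translating, we assume that $0\in X$, that $X$ has diameter at most $1$, and that $\gamma=1$. Let $\|f\|_{C^3}$ be the largest operator norm on $X$ of a derivative of $f$ of order $0$ to $3$.

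Fix $\sigma>0$ and functions $\phi_1,\phi_2,\dots$ whose $C^3$ norms on each bounded set are summable. Define
$$\mathcal W=\Big\{\sum_k\theta^k\phi_k:\theta\in\ell^2\Big\},\qquad\|w\|_{\mathcal W}=\min\Big\{\|\theta\|_2:\sum_k\theta^k\phi_k=w\text{ on }X\Big\}.$$
The main example consists of the coordinate functions, together with $\cos(\xi^\top x)$ and $\sin(\xi^\top x)$ weighted by $(1+\|\xi\|)^{-m-4}$, for $\xi\in\mathbb Z^m$. In that case $\mathcal W$ is the restriction to $X$ of a Sobolev space of order $m+4$. By a smooth cutoff and Parseval's identity, it contains every $C^{m+4}$ function.

The first phase has three steps.

1. Each agent $i$ sends each neighbor $j$ a function $r_{ij}=\sum_kr_{ij}^k\phi_k$, with independent coefficients $r_{ij}^k\sim N(0,\sigma^2)$. Almost surely the series converges absolutely in $C^3$ on bounded sets. On the remaining null event, the agent sends $0$.
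2. Agent $i$ computes $f_i=h_i+\sum_{j\in\mathcal N_i}(r_{ji}-r_{ij})$. Thus $\sum_if_i=\sum_ih_i$, but $f_i$ need not be convex.
3. Using $f_i$ alone, agent $i$ builds a convex function $\widetilde h_i(x,y)$ by Lemmas 6 and 7 below.

The idea of step 3 is that the agents could restore convexity if they were allowed a short conversation. We lay out all possible transcripts of that conversation along the $y$-axis, in such a way that minimization selects the true one.

To make this precise, let $B,U,M$ be public, non-decreasing, positive integer functions of a *level* $\Lambda\in\{1,2,\dots\}$. A *word* is a tuple of integers $w=(\Lambda,\tau_1,\dots,\tau_{B(\Lambda)})$ with $|\tau_t|\le nU(\Lambda)$. A *strategy* of agent $i$ consists of:

- a positive integer $\Lambda_i$;
- for each proper prefix of a word, an integer $b_i(\Lambda,\tau_1,\dots,\tau_{t-1})$ of absolute value at most $U(\Lambda)$;
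- for each word $w$, a continuous convex function $F_{i,w}$ on $X$ with $|F_{i,w}|\le M(\Lambda)$.

The *true word* $w^*$ is defined recursively by
$$\Lambda^*=\sum_i\Lambda_i,\qquad\tau_t^*=\sum_ib_i(\Lambda^*,\tau_1^*,\dots,\tau_{t-1}^*).$$
We put $\beta=4nU+1$.

**Lemma 6.** *From its own strategy alone, each agent can construct a continuous convex function $\widetilde h_i$ on $X\times\mathbb R$ such that*
$$\min_y\sum_i\widetilde h_i(\cdot,y)\simeq\sum_iF_{i,w^*}.$$
*The minimum is attained at a point $y^*$ that does not depend on $x$. Moreover $0\le y^*\le8\Lambda^*M\beta^{2B}$, with $M,\beta,B$ evaluated at $\Lambda^*$.*

*Proof.* To each word $w$, agent $i$ assigns the slope
$$s_i(w)=\Lambda-n\Lambda_i+\sum_{t=1}^B\beta^{-t}\big(\tau_t-n\,b_i(\Lambda,\tau_1,\dots,\tau_{t-1})\big),\tag{4}$$
where $\beta$ and $B$ are taken at the level of $w$. By the definition of the true word,
$$\sum_is_i(w^*)=0.\tag{5}$$

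Each level has finitely many words, so all words can be listed in lexicographic order as $w_1,w_2,\dots$. Let $M_j$ and $\delta_j$ be the values of $M$ and $\frac12\beta^{-B}$ at the level of $w_j$. We claim that
$$s_i(w_j)-s_i(w_{j-1})\ge\delta_j.\tag{6}$$
Each bracket in (4) has absolute value at most $2nU=(\beta-1)/2$. Suppose the two words have the same level and first differ at position $t$. The earlier brackets then agree, and the bracket at $t$ increases by at least $1$. The difference of slopes is therefore at least
$$\beta^{-t}-(\beta-1)\sum_{l=t+1}^B\beta^{-l}=\beta^{-B}.$$
If the levels differ, then $\Lambda$ increases by $1$. At each level, the sum in (4) has absolute value at most $\frac12(1-\beta^{-B})$. This gives (6) in both cases.

Define public points $y_1=0$ and $y_j=y_{j-1}+4M_j/\delta_j$, which tend to infinity. Define affine functions by $\ell_{i,1}(y)=s_i(w_1)y$ and
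$$\ell_{i,j}(y)=\ell_{i,j-1}(y)+\big(s_i(w_j)-s_i(w_{j-1})\big)\Big(y-\frac{y_{j-1}+y_j}2\Big).$$
Thus $\ell_{i,j}$ has slope $s_i(w_j)$. Put
$$P_{i,j}(x,y)=F_{i,w_j}(x)+\ell_{i,j}(y),\qquad\widetilde h_i=\sup_jP_{i,j}.$$

Since $|F_{i,w_j}-F_{i,w_{j-1}}|\le2M_j$, inequality (6) gives $P_{i,j}\ge P_{i,j-1}$ for $y\ge y_j$, and $P_{i,j}\le P_{i,j-1}$ for $y\le y_{j-1}$. Consequently,
$$\widetilde h_i=\max_{l\le j}P_{i,l}\ \text{ for }y\le y_j,\qquad\widetilde h_i=P_{i,j}\ \text{ for }y=y_j.\tag{7}$$
In particular, $\widetilde h_i$ is finite, continuous and convex.

Let $w^*=w_{j^*}$. By (5), $\sum_i\ell_{i,j^*}$ is a constant $C$. Hence
$$\sum_i\widetilde h_i(x,y)\ge\sum_iP_{i,j^*}(x,y)=\sum_iF_{i,w^*}(x)+C,$$
and by (7) equality holds at $y^*=y_{j^*}$. Finally, there are at most $\Lambda^*\beta^B$ words of level at most $\Lambda^*$, and each contributes at most $8M\beta^B$ to $y^*$. ∎

We next specify the conversation. It locates $x^*$ roughly, and then shares the curvature near that point equally among the agents.

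**Lemma 7.** *There are public $B=O(m^2\ln(2\Lambda))$, $U=200m\Lambda^3$ and $M=5m\Lambda$, and a strategy determined by each $C^3$ function $f_i$, with the following properties. We have $\Lambda_i=1+\lfloor\|f_i\|_{C^3}\rfloor$, and each $F_{i,w}$ is $3m\Lambda$-Lipschitz. If $\bar f=\frac1n\sum_if_i$ satisfies $\nabla^2\bar f\succeq I$ on $X$, then the minimizer $x^*$ of $\bar f$ on $X$ is the unique minimizer of $\sum_iF_{i,w^*}$ on $X$.*

*Proof.* At levels $\Lambda<\Lambda_i$, agent $i$ uses the zero function in place of $f_i$. This never happens at the true level, and it ensures that $\|f_i\|_{C^3}\le\Lambda$ in what follows. Put
$$\eta=\frac1{200\Lambda^2},\qquad\rho=\frac1{4\Lambda},\qquad J=\lceil3m\ln(\Lambda/\eta)\rceil.$$
An agent *reports* a number $a\in[-\Lambda,\Lambda]$ by taking $b_i=\lfloor ma/\eta\rfloor\in[-U,U]$. An entry $\tau$ of a word is *decoded* as $\eta\tau/(mn)\in[-\Lambda,\Lambda]$. On the true word, the decoded value is the average of the rounded numbers $\eta b_i/m$. It is therefore within $\eta/m$ of the average of the exact numbers.

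*The strategy.* Start with $K_1=X$. For $l=1,\dots,J$, let $z_l$ be the centroid of $K_l$. Agent $i$ reports $f_i(z_l)$ and the entries of $\nabla f_i(z_l)$. Let $v_l$ and $p_l$ be the decoded value and gradient, and set
$$K_{l+1}=\{x\in K_l:p_l^\top(x-z_l)\le0\}.$$
If $p_l=0$, cut with a fixed non-zero vector instead. By Lemma 2, each $K_l$ is a convex body.

Let $z$ be the first $z_l$ with the least $v_l$. Agent $i$ reports the upper triangular entries of $\nabla^2f_i(z)$. Let $H_i$ be its own rounded symmetric matrix, and let $\bar H$ be the decoded matrix. In total this uses $B=J(m+1)+m(m+1)/2$ entries. With $K=\{x\in X:\|x-z\|\le\rho\}$, define
$$G_i(x)=f_i(x)+\tfrac12(x-z)^\top(\bar H-H_i)(x-z),$$
$$F_{i,w}(x)=\max_{a\in K}\big\{G_i(a)+\nabla G_i(a)^\top(x-a)\big\}.$$
This function is convex for every word, true or not. Since $\|\bar H-H_i\|\le2m\Lambda$, we have $|G_i|\le2m\Lambda$ and $\|\nabla G_i\|\le3m\Lambda$ on $X$. The stated bounds on $F_{i,w}$ follow.

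*Correctness.* Consider the true word. The set $X'=x^*+(\eta/\Lambda)(X-x^*)$ lies in $X$, and $\bar f\le\bar f(x^*)+\eta$ on it. By Lemma 2,
$$\operatorname{vol}K_{J+1}\le(1-1/e)^J\operatorname{vol}X<(\eta/\Lambda)^m\operatorname{vol}X=\operatorname{vol}X'.$$
So some $x\in X'$ is cut off at some step $l$, and then $p_l^\top(x-z_l)\ge0$. As $\|p_l-\nabla\bar f(z_l)\|\le\eta$, convexity gives $\bar f(z_l)\le\bar f(x)+\eta$. The choice of $z$ loses at most $2\eta$ more. Hence $\bar f(z)\le\bar f(x^*)+4\eta$, and strong convexity yields
$$\|z-x^*\|\le\sqrt{8\eta}<\rho.$$
Thus $K$ is a neighborhood of $x^*$ in $X$.

On $K$ we have
$$\nabla^2G_i=\bar H+(\nabla^2f_i-H_i)\succeq(1-\eta)I-(\Lambda\rho+\eta)I\succ0.$$
So $G_i$ is convex on $K$, and $F_{i,w^*}=G_i$ there. Since $\sum_iH_i=n\bar H$, we get $\sum_iF_{i,w^*}=n\bar f$ on $K$. The convex function $\sum_iF_{i,w^*}$ therefore has a strict local minimum at $x^*$, which must be its unique global minimum. ∎

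### A. Privacy Analysis

Let $V(\mathbf h)$ consist of all the functions $f_i$, the corrupted agents' costs, and the random coefficients on the edges incident to $\mathcal C$.

**Lemma 8.** *If $\mathcal C$ is not a vertex cut, and $\mathbf h,\mathbf h'$ are as in Definition 2, then*
$$D_{KL}\big(V(\mathbf h)\,\|\,V(\mathbf h')\big)\le\frac{\sum_i\|h_i-h_i'\|_{\mathcal W}^2}{4\sigma^2\underline\mu(\mathcal L_{\mathcal H})}.$$

*Proof.* For $i\in\mathcal H$, put $a_i^k=\sum_{j\in\mathcal N_i\cap\mathcal H}(r_{ji}^k-r_{ij}^k)$. Each vector $a^k=(a_i^k)_{i\in\mathcal H}$ has law $N(0,2\sigma^2\mathcal L_{\mathcal H})$. These vectors are independent of each other and of the coefficients on the remaining edges.

Let $\theta_i\in\ell^2$ be the representation of $h_i'-h_i$ of least norm. It depends linearly on $h_i'-h_i$, so $\sum_{i\in\mathcal H}\theta_i=0$. The honest subgraph is connected, so each $\theta^k=(\theta_i^k)_{i\in\mathcal H}$ lies in the range of $\mathcal L_{\mathcal H}$.

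Replacing $\mathbf h$ by $\mathbf h'$ has the same effect on $V$ as replacing every $a^k$ by $a^k+\theta^k$. By data processing and additivity over independent coordinates, the divergence is at most
$$\sum_k\frac{(\theta^k)^\top\mathcal L_{\mathcal H}^\dagger\theta^k}{4\sigma^2}\le\frac{\sum_i\|\theta_i\|_2^2}{4\sigma^2\underline\mu(\mathcal L_{\mathcal H})},$$
where $\dagger$ denotes the pseudo-inverse. ∎

**Theorem 3.** *Let $X$ be compact, and let the costs lie in $\mathcal F_\gamma$ with $\gamma>0$ known. Steps 1–3 form a $0$-local masking protocol with one auxiliary variable. If $\mathcal C$ is not a vertex cut, the protocol is $(\mathcal C,\epsilon,\mathcal W)$-private with*
$$\epsilon=\frac1{4\sigma^2\underline\mu(\mathcal L_{\mathcal H})}.$$
*In the normalization above, put $\Lambda^*=\sum_i(1+\lfloor\|f_i\|_{C^3}\rfloor)$. Then some minimizer $(x^*,y^*)$ has $y^*\ge0$ and $\ln(1+y^*)=O(m^2\ln^2(m\Lambda^*))$, and each $\widetilde h_i$ is $(3m+n)\Lambda^*$-Lipschitz on $X\times[0,y^*]$.*

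*Proof.* We have $\bar f=\frac1n\sum_ih_i$, so $\nabla^2\bar f\succeq I$ on $X$. Lemmas 6 and 7 then give convexity and exactness for every outcome of the masks.

Each value $\widetilde h_i(x,y)$ is a fixed Borel function of $f_i$. The adversary's view is therefore a function of $V(\mathbf h)$, and Lemma 8 gives the privacy bound.

The bound on $y^*$ follows from Lemma 6, the values of $B,U,M$ in Lemma 7, and $2\le n\le\Lambda^*$. The Lipschitz bound follows from (7), because $|s_i(w)|\le n\Lambda^*$ for all words of level at most $\Lambda^*$. ∎

**Corollary 2.** *Under the assumptions of Theorem 3, if $\mathcal G$ is $(t+1)$-connected, the privacy bound holds for every $\mathcal C$ with $|\mathcal C|\le t$.*

Lemma 8 also shows that Corollary 1 is tight up to a factor of two when $m\ge2$ and $\mathcal C=\emptyset$. The agents can forward the $f_i$ to a center of $\mathcal G$. That agent takes $\sum_if_i$ as its effective cost, and the others take zero. For a network of diameter $D$, the least number of cost-dependent rounds is therefore between $D/2$ and $D$ without an auxiliary variable. With one auxiliary variable it is zero.

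When $\mathcal C\ne\emptyset$, no $0$-local protocol can also hide the aggregate. A corrupted agent can recompute its effective cost after adding any $p^\top x$ to its own cost. It thereby learns the minimizer of $\sum_ih_i+p^\top x$ for every $p$, which determines $\sum_ih_i$ up to a constant. This is the residual-function leakage known from non-interactive secure computation [13].

## V. Illustration

Take three agents on a triangle, with $\mathcal C=\{3\}$ and $X=\mathbb R$. Let $h_i(x)=q_ix^2+\alpha_ix$, where $q_i>0$ and $\alpha_i$ are both private. The example in [1] has $q_i=1$.

Consider any $0$-local protocol for all such costs, without an auxiliary variable. By Theorem 1, its effective costs are quadratics with leading coefficients $cq_i$. Agent 3 knows $q_3$, so it finds $c$ and then recovers $q_1$ and $q_2$ exactly.

With an auxiliary variable, this small family has a closed-form solution. The agents mask both coefficients with $\sigma=1$, obtain $\widetilde q_i$ and $\widetilde\alpha_i$, and set
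$$\widetilde h_i(x,y)=\widetilde q_i\,y+\widetilde\alpha_i\,x+\tfrac13e^{x^2-y}.$$
This function is convex even when $\widetilde q_i<0$. For fixed $x$, the sum is least at $y=x^2-\ln\sum_iq_i$, where it equals $\sum_ih_i(x)$ plus a constant. Since $\underline\mu(\mathcal L_{\mathcal H})=2$, two inputs with the same $h_3$ and the same sum satisfy
$$D_{KL}\le\tfrac18\sum_{i=1,2}\big\{(q_i-q_i')^2+(\alpha_i-\alpha_i')^2\big\}.$$

This substitution is the usual lifting of polynomial optimization [14], which spends one variable on each hidden monomial. Theorem 3 uses a single variable for infinitely many coefficients, in any dimension.

## VI. Concluding Remarks

Apart from the case of two agents in dimension one, the restriction to affine parts in [1] is shared by every exact, convexity-preserving mask on the original variables that sends no cost-dependent messages. For $C^3$ costs on a compact set, with a known modulus of strong convexity, one more variable removes the restriction and leaves the privacy constant unchanged.

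Both results have limits. The impossibility theorem requires exactness for every outcome of the randomness, and a cost class with no upper bound on curvature. It says nothing about approximate minimizers. Theorem 3 is an existence result, and we make no claim of computational efficiency. Its effective costs are nonsmooth, and our bound on $y^*$ is exponential in $m^2$. We do not know whether a bounded number of auxiliary variables can hide the entire costs while keeping the effective problem well conditioned.
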